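\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\pa}{\partial}
\newcommand{\co}[1]{\overline{#1}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{assumption*}{Assumption}

\title{Optimal control of a time-dependent Kohn-Sham model on bounded Lipschitz domains without cut-off of the exchange potential}
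\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controls for multi-electron systems are commonly designed with the time-dependent Kohn-Sham equations in the local density approximation. On bounded domains, the existing optimal control theory requires the exchange potential to be cut off at high densities. This requirement is removed here for Dirichlet problems on bounded open sets in two dimensions and bounded Lipschitz domains in three. The initial state need only have finite energy, Coulomb nuclei are allowed, and the derivative of the exchange-correlation term may be the sum of a bounded continuous and a Lipschitz function. The controls belong to $H^1(0,T)$ if their spatial profile is bounded, and may belong to $L^2(0,T)$ if it is Lipschitz. For localization objectives, and for tracking of target densities in $L^2(0,T;L^3)$, optimal controls are shown to exist and to satisfy an optimality system with a unique adjoint state in $C([0,T];L^2)$. The reduced cost and the control-to-state map, with values in $C([0,T];L^2)$, are continuously differentiable, and the error caused by a cut-off is estimated. The main tool is an $L^2$ theory, without loss of derivatives, for linearized equations with unbounded coefficients.
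\end{abstract}

\section{Introduction}

Time-dependent density functional theory \cite{RG} describes $N$ interacting electrons in $\R^n$ by $N$ coupled one-particle equations, the time-dependent Kohn-Sham (TDKS) equations. Their low dimension makes it practical to compute laser pulses and gate voltages that steer the electron density $\rho$; see \cite{CWG}. The basic model for the coupling is the adiabatic local density approximation (LDA). Its exchange potential is a negative multiple of $\rho^{1/n}$, and is therefore unbounded.

The mathematical study of the resulting control problems is due to Sprengel, Ciaramella and Borz\`i \cite{SCB}. Their main results are the existence of optimal controls and a first-order optimality system on bounded $C^2$ domains, $n=2,3$. They replace the exchange potential by a function that is constant at high densities. They also assume bounded correlation and external potentials and controls in $H^1(0,T)$, and their existence theorem requires an initial state in $H^2$ if a density trajectory is tracked. Their analysis builds on \cite{SCB0}. Some energy estimates of that paper were later reported to have erroneous proofs in \cite{CSB}, where the state equation is treated anew on $C^{2,1}$ domains under Lipschitz hypotheses on the exchange-correlation term.

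Unbounded nonlinear potentials have been considered in related settings. Jerome \cite{Jerome} studies the TDKS equations on bounded domains with potentials $\lambda\rho^{\alpha/2}$, $\alpha\ge1$; this range excludes the three-dimensional exchange exponent $\alpha=2/3$. In the whole space, Breteaux, Fantechi and Faupin \cite{BFF} use Strichartz estimates to prove well-posedness for this exponent and static external potentials. Optimal bilinear control of nonlinear Schr\"odinger equations in the whole space is analysed in \cite{HMMS,FZC,BRZ,Zhang}. On planar domains, uniqueness of finite-energy solutions goes back to Vladimirov \cite{Vlad}. On smooth bounded domains in $\R^3$, Planchon \cite{Planchon} proved global well-posedness of the defocusing cubic equation for data in $H^s$, $1<s\le3$. To our knowledge, no earlier work provides an optimality system for the LDA model without cut-off on a bounded domain.

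The obstacle is the adjoint equation. Its terminal value is in general only square integrable, so it has to be solved in $L^2$. Its coefficients are unbounded for a state of finite energy, and the Strichartz estimates available on bounded domains lose derivatives \cite{BSS}.

In this work, we solve the adjoint equation in $L^2$ without any loss. The resulting Theorem~\ref{thm:main} gives existence of optimal controls and the optimality system under hypotheses that are weaker than those of \cite{SCB} in five respects.
\begin{enumerate}\itemsep0pt
\item The exchange potential is not cut off, and the correlation potential may be unbounded.
\item The bounded domain is only Lipschitz for $n=3$, and is arbitrary for $n=2$.
\item The initial state is only in $H^1_0$, also for the tracking of targets in $L^2(0,T;L^3)$.
\item The static potential may have Coulomb singularities.
\item Convex control constraints are allowed, and so are $L^2$ controls with a Lipschitz profile.
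\end{enumerate}
We also prove that the state, as an element of $C([0,T];L^2)$, is a $C^1$ function of the control. Our adjoint state lies in $C([0,T];L^2)$, whereas \cite{SCB} places it in $L^2(0,T;H^1_0)$. We show that the latter regularity fails in general. No result of \cite{SCB,SCB0,CSB} is used in the proofs.

The method combines two known ideas. The first is an $L^4$ estimate obtained from the interaction Morawetz functional of \cite{CKSTT}, which Planchon and Vega \cite{PV} adapted to smooth domains; see also \cite{BSS,Planchon}. We prove the version that we need on Lipschitz domains, using time intervals adapted to the frequency as in \cite{BGT}. The second is the removal of non-resonant terms by integration by parts in time, as in the methods of normal forms \cite{Shatah} and modified energies \cite{OV}. We carry out this step with the heat semigroup. It then requires H\"older continuity of order $1/2$ of the coefficients in time, with values in $L^2$, which is exactly what finite energy supplies.

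Section~\ref{sec:model} describes the model and the assumptions. Section~\ref{sec:oct} contains the control problem and the main theorem, whose proof occupies Section~\ref{sec:theory}. In Section~\ref{sec:cutoff}, the problem is compared with its cut-off versions, and Section~\ref{sec:conclusion} concludes. The $L^4$ estimate is derived in Appendix~\ref{sec:L4}.

\section{The TDKS model}\label{sec:model}

Let $\Psi=(\psi_1,\dots,\psi_N)$ be the vector of orbitals and $\rho=|\Psi|^2$. The TDKS equations on $\Omega\times(0,T)$ read
\begin{equation}\label{eq:KS}
 i\pa_t\Psi=\bigl(-\Delta+V_0+u(t)V_u\bigr)\Psi+\NN(\Psi),\qquad \Psi|_{\pa\Omega}=0,\qquad \Psi(0)=\Psi^0,
\end{equation}
where
\[
 \NN(\Psi)=V_H(\rho)\Psi+V_{xc}(\rho)\Psi,\qquad V_H(\rho)(x)=\int_\Omega\frac{\rho(y)}{|x-y|}\dd y .
\]
We write $L^p$ for $L^p(\Omega)$, with values in a space that is clear from the context, $\|\cdot\|_p$ for its norm, and $\|\cdot\|=\|\cdot\|_2$. Further, $(z,\zeta)_\CC=\sum_jz_j\co{\zeta_j}$, and $(\Phi,\Upsilon)=\int_\Omega(\Phi,\Upsilon)_\CC\dd x$ whenever the integral exists. Derivatives of maps between complex spaces are taken in the real sense. The following hypotheses are in force throughout.

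\begin{assumption*}\leavevmode
\begin{itemize}\itemsep0pt
\item[(A1)] $\Omega\subset\R^n$ is bounded and open, and $n\in\{2,3\}$. If $n=3$, then near each boundary point $\Omega$ is the region below a Lipschitz graph, in suitable Cartesian coordinates.
\item[(A2)] $V_{xc}\in C([0,\infty);\R)\cap C^1((0,\infty);\R)$. The map $f(z)=V_{xc}(|z|^2)z$ is $C^1$ on $\CC^N$, and
\[
 |Df(z)-Df(\zeta)|\le K(1+|z-\zeta|)\qquad\text{for all }z,\zeta\in\CC^N .
\]
\item[(A3)] $V_0\in L^{3/2}(\Omega;\R)$. If $n=3$, then also $\|V_0\phi\|\le K\|\nabla\phi\|$ for all $\phi\in H^1_0(\Omega)$.
\item[(A4)] The control space is either $U=H^1(0,T;\R)$, with $V_u\in L^\infty(\Omega;\R)$, or $U=L^2(0,T;\R)$, with $V_u\in W^{1,\infty}(\Omega;\R)$.
\item[(A5)] $\Psi^0\in\V:=H^1_0(\Omega;\CC^N)$.
\end{itemize}
\end{assumption*}

The potentials satisfying (A2) form a vector space. It contains the exchange potential $-c\rho^{1/n}$, for which $Df$ is globally H\"older continuous of order $2/n$. It contains the potentials with bounded continuous $Df$ that are considered in \cite{SCB}. The inequality in (A2) also holds if $f$ is $C^1$ and $|V_{xc}^{(k)}(\rho)|\le C\rho^{1/2-k}$ for $k=1,2$ and large $\rho$, which admits logarithmically growing correlation potentials. Conversely, (A2) implies
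\begin{equation}\label{eq:growth}
 |Df(z)|\le C(1+|z|),\qquad |V_{xc}(\rho)|\le C(1+\rho^{1/2}).
\end{equation}
Assumption (A3) holds for a bounded potential plus finitely many terms $c_k/|x-x_k|$; for $n=3$ this is Hardy's inequality. Dipole and quadratic control potentials satisfy both alternatives in (A4).

Since $\V\hookrightarrow L^6$, the potential $V_0$ is form bounded with relative bound zero. Hence $H=-\Delta+V_0$ is self-adjoint on $L^2$, with form domain $\V$ and compact resolvent. Adding a constant $c$ to $V_0$ multiplies the states, and the linearized and adjoint states below, by $e^{-ict}$. We may therefore assume $H\ge1$, and we use the equivalent norm $\|\Phi\|_\V=\|H^{1/2}\Phi\|$.

Let $(e_j)$ be an orthonormal basis with $He_j=\ell_je_j$, and let $\Pi_m$ be the projection onto the span of $e_1,\dots,e_m$. For $M\in\{1,2,4,\dots\}$, let $P_M$ be the spectral projection of $H$ for the interval $[M^2,4M^2)$. The inequality $\|\Phi\|_3^2\le C\|\Phi\|\|\Phi\|_\V$ and duality give
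\begin{equation}\label{eq:heat}
 \|e^{-sH}\Phi\|_3\le Cs^{-1/4}\|\Phi\|,\quad
 \|e^{-sH}F\|\le Cs^{-1/4}\|F\|_{3/2},\quad
 \|P_MF\|\le CM^{1/2}\|F\|_{3/2}.
\end{equation}
We use the spaces
\[
 Y=L^2(0,T;L^2),\qquad \Cs=C([0,T];L^2),\qquad Z=L^\infty(0,T;\V)\cap C^{0,1/2}([0,T];L^2).
\]
By interpolation and the theorems of Rellich and Arzel\`a-Ascoli, $Z$ is compactly embedded in $C([0,T];L^4)$.

\begin{definition}
Let $F\in L^2(0,T;L^{3/2})$. An \emph{$L^2$-solution} of $i\pa_tw=Hw+F$ is a weakly continuous map $w:[0,T]\to L^2$ such that each $(w,e_j)$ is absolutely continuous and $i\ddt(w,e_j)=\ell_j(w,e_j)+(F,e_j)$ a.e. A \emph{state} is an $L^2$-solution of \eqref{eq:KS} that is bounded in $\V$.
\end{definition}

The linearization of $\NN$ at $\Phi$ is the real-linear operator
\[
 \NN'(\Phi)z=V_H(|\Phi|^2)z+2V_H\bigl(\Re(\Phi,z)_\CC\bigr)\Phi+Df(\Phi)z .
\]
We call a real-linear operator \emph{symmetric} if it is symmetric for the product $\Re(\cdot,\cdot)$.

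\begin{lemma}\label{lem:N}\leavevmode
\begin{itemize}\itemsep0pt
\item[(a)] We have $\|\NN(\Phi)\|\le C(1+\|\Phi\|)(1+\|\Phi\|_\V^2)$ and $\|\NN'(\Phi)z\|\le C(1+\|\Phi\|_4^2)\|z\|_4$. For $\Phi,z\in L^4$, it holds that $\NN(\Phi+z)-\NN(\Phi)=\int_0^1\NN'(\Phi+\theta z)z\dd\theta$. In particular, $\NN:L^4\to L^2$ is Lipschitz on bounded sets.
\item[(b)] For $\Phi\in L^6$, there is a decomposition
\[
 \NN'(\Phi)z=\mathsf a(\Phi)z+\mathsf b(\Phi)\co z+\mathsf R(\Phi)z .
\]
Here $\mathsf a,\mathsf b:\CC^N\to\CC^{N\times N}$ are globally Lipschitz, $\mathsf a^*=\mathsf a$, $\mathsf b^T=\mathsf b$, and $\mathsf R(\Phi)$ is a symmetric operator on $L^2$ of norm at most $C(1+\|\Phi\|_6^2)$. If $(\Phi_k)$ is bounded in $L^6$ and tends to $\Phi$ in $L^4$, then $\mathsf R(\Phi_k)\to\mathsf R(\Phi)$ strongly.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel $|x|^{-1}$ is locally in $L^{3/2}(\R^n)$. Young's inequality therefore gives
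\[
 \|V_H(g)\|_\infty\le C\|g\|_3,\qquad \|V_H(g)\|_4\le C\|g\|_2,\qquad \|V_H(g)\|_3\le C\|g\|_{3/2}.
\]
The first two estimates and \eqref{eq:growth} prove the bounds in (a). The integral formula holds pointwise for the local term and by trilinearity for the Hartree term.

For (b), we write
\[
 Df(z)\zeta=\bigl(V_{xc}(|z|^2)I+V_{xc}'(|z|^2)zz^*\bigr)\zeta+V_{xc}'(|z|^2)zz^T\,\co\zeta ,
\]
where the terms with $V_{xc}'$ are zero at $z=0$. Both matrices are continuous in $z$ and satisfy an inequality as in (A2). Let $\mathsf a$ and $\mathsf b$ be their convolutions with a fixed compactly supported mollifier on $\CC^N$. By (A2), these have bounded derivatives and differ from the original matrices by bounded continuous functions. We collect the two differences and the Hartree terms in $\mathsf R(\Phi)$, which is then symmetric. Its norm is bounded by means of the first and third estimates for $V_H$. The local part of $\mathsf R(\Phi_k)z$ converges by dominated convergence. The Hartree part converges for $z\in L^4$ by the second estimate, and then for all $z\in L^2$ by density.
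\end{proof}

Every state belongs to the space $W=L^2(0,T;\V)\cap H^1(0,T;\V^*)$ used in \cite{SCB}. If $Df$ is bounded, then $\NN'(\Phi)$ has norm at most $C(1+\|\Phi\|_\V^2)$ on $L^2$, and Gronwall's lemma gives uniqueness in $W$. In that case our state is thus the one considered in \cite{SCB}.

\section{Formulation of TDKS optimal control problems}\label{sec:oct}

We take the objective of \cite{SCB}, namely
\begin{equation}\label{eq:J}
 J(\Psi,u)=\underbrace{\frac\beta2\int_0^T\!\!\int_\Omega(\rho-\rho_d)^2\dd x\dd t+\frac\eta2\int_\Omega\chi_A\,\rho(x,T)\dd x}_{J_0(\Psi)}+\frac\nu2\|u\|_U^2 .
\end{equation}
Here $\beta,\eta\ge0$ and $\nu>0$, the target $\rho_d$ lies in $L^2(0,T;L^3(\Omega;\R))$, and $\chi_A$ is the characteristic function of a measurable set $A\subset\Omega$. The density of any state is an admissible target. Given a nonempty closed convex set $U_{ad}\subset U$, the control problem is
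\begin{equation}\label{eq:P}
 \min J(\Psi,u)\qquad\text{over all }u\in U_{ad}\text{ and all states }\Psi\text{ with control }u .
\end{equation}
Associated with a control $u$ and its state $\Psi$ are the linearized equation in the direction $h\in U$,
\begin{equation}\label{eq:linearized}
 i\pa_tz=(H+uV_u)z+\NN'(\Psi)z+hV_u\Psi,\qquad z(0)=0,
\end{equation}
and the adjoint equation
\begin{equation}\label{eq:adjoint}
 i\pa_t\Lambda=(H+uV_u)\Lambda+\NN'(\Psi)\Lambda-2\beta(\rho-\rho_d)\Psi,\qquad i\Lambda(T)=\eta\chi_A\Psi(T).
\end{equation}
We define $\mu\in U$ by
\begin{equation}\label{eq:mu}
 (\mu,h)_U=-\int_0^Th\,\Re(\Lambda,V_u\Psi)\dd t\qquad\text{for all }h\in U .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A5), and let $J$ and $U_{ad}$ be as above.
\begin{itemize}\itemsep0pt
\item[(i)] Each $u\in U$ has exactly one state $\Psi(u)$. The map $u\mapsto\Psi(u)$ is continuously Fr\'echet differentiable from $U$ to $\Cs$. Its derivative in the direction $h$ is the unique $L^2$-solution of \eqref{eq:linearized}.
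\item[(ii)] Problem \eqref{eq:P} has a solution. Every minimizing sequence of controls has a subsequence that converges strongly in $U$ to an optimal control.
\item[(iii)] For each $u\in U$, equation \eqref{eq:adjoint} has exactly one $L^2$-solution $\Lambda$, and $\Lambda\in\Cs$. The reduced cost $\hat J(u)=J(\Psi(u),u)$ is continuously Fr\'echet differentiable on $U$, with $\nabla\hat J(u)=\nu u+\mu$.
\item[(iv)] Every local minimizer $u$ of $\hat J$ on $U_{ad}$ satisfies the optimality system formed by \eqref{eq:KS}, \eqref{eq:adjoint}, \eqref{eq:mu} and
\[
 (\nu u+\mu,v-u)_U\ge0\qquad\text{for all }v\in U_{ad}.
\]
For $U_{ad}=U$, the last condition is $\nu u+\mu=0$.
\end{itemize}
\end{theorem}

\section{Theoretical analysis of TDKS optimal control problems}\label{sec:theory}

The linearized equation, the adjoint equation and the equation for the difference of two states all have the form
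\begin{equation}\label{eq:lin}
 i\pa_tw=Hw+\LL(t)w+g,\qquad \LL(t)w=a(t)w+b(t)\co w+\RR(t)w .
\end{equation}
We first solve this equation in $L^2$, and then deduce the four parts of Theorem~\ref{thm:main}.

\begin{definition}\label{def:adm}
Let $\kappa>0$ and $r\in L^2(0,T)$. The family $\LL$ is \emph{$(\kappa,r)$-admissible} if the following holds. The coefficients $a(x,t)$ and $b(x,t)$ are $N\times N$ matrices, $a$ is Hermitian, and for $c\in\{a,b\}$ and all $t,t'\in[0,T]$,
\begin{equation}\label{eq:coef}
 \|c(t)\|_6\le\kappa,\qquad \|c(t)-c(t')\|\le\kappa|t-t'|^{1/2}.
\end{equation}
The operators $\RR(t)$ on $L^2$ are symmetric, strongly measurable in $t$, and of norm at most $r(t)$.

We write $\LL^k\to\LL$ if all these families are admissible with the same $\kappa$ and $r$, if $a^k\to a$ and $b^k\to b$ in $C([0,T];L^2)$, and if $\RR^k(t)\to\RR(t)$ strongly for a.e.\ $t$.
\end{definition}

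\begin{theorem}\label{thm:lin}
Let $\LL$ be $(\kappa,r)$-admissible and $g\in Y$. For each initial value in $L^2$, equation \eqref{eq:lin} has exactly one $L^2$-solution $w$. It belongs to $\Cs$, and
\begin{equation}\label{eq:linest}
 \|w\|_\Cs\le C\bigl(\|w(0)\|+\|g\|_Y\bigr),
\end{equation}
where $C$ depends only on $\Omega$, $V_0$, $N$ and upper bounds for $\kappa$, $\|r\|_{L^2}$ and $T$.

Let further $w^k$ be the solutions for data with $\LL^k\to\LL$, $g^k\rightharpoonup g$ in $Y$, and $w^k(0)\to w(0)$ in $L^2$.
\begin{itemize}\itemsep0pt
\item[(a)] If $\Phi^k\to\Phi$ in $\Cs$, then $(w^k,\Phi^k)\to(w,\Phi)$ uniformly on $[0,T]$.
\item[(b)] If $g^k=h^k\Phi^k$, where $h^k\rightharpoonup h$ in $L^2(0,T;\R)$ and $\Phi^k\to\Phi$ in $\Cs$, then $w^k\to w$ in $\Cs$.
\end{itemize}
The same statements hold if the value is prescribed at $t=T$.
\end{theorem}

The proof rests on two lemmas. The first is proved in Appendix~\ref{sec:L4}, and it is the only step of the proof that uses the regularity of $\pa\Omega$.

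\begin{lemma}\label{lem:L4}
Let $I=[t_1,t_2]$, and let $v\in H^1(I;P_ML^2)$ solve $i\pa_tv=Hv+g$. Then
\[
 \|v\|_{L^2(I;L^4)}\le C\Bigl(\|v(t_1)\|+M^{1/2}\|v\|_{L^2(I;L^2)}+M^{-1/2}\|g\|_{L^2(I;L^2)}\Bigr),
\]
with $C$ independent of $M$ and $I$.
\end{lemma}

The second lemma is a substitute for testing \eqref{eq:lin} with $w$. This test is not permitted, because $a|w|^2$ and $b|w|^2$ need not be integrable. For $s>0$, we put
\[
 w_s=e^{-sH}w,\qquad P^s=\sum_{M>s^{-1/4}}P_M .
\]
We fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$. For $c\in\{a,b\}$, we set $c(t)=c(T)$ when $t>T$, and $\tilde c_s(t)=\int\varphi(\theta)c(t+s\theta)\dd\theta$. The derivatives of $\tilde c_s$ in $t$ and $s$ are given by the kernels $-s^{-1}\varphi'$ and $-s^{-1}(\theta\varphi)'$, which have mean zero. Hence \eqref{eq:coef} yields, uniformly in $t$,
\begin{equation}\label{eq:moll}
 \|\tilde c_s\|_6\le\kappa,\qquad \|\tilde c_s-c\|\le\kappa s^{1/2},\qquad \|\pa_s\tilde c_s\|+\|\pa_t\tilde c_s\|\le C\kappa s^{-1/2}.
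\end{equation}

\begin{lemma}\label{lem:core}
Let $a,b$ be as in Definition~\ref{def:adm}, let $G\in Y$, and let $w$ be an $L^2$-solution of $i\pa_tw=Hw+aw+b\co w+G$. For $I=[t_1,t_2]\subset[0,T]$, put
\[
 Q=\|w(t_1)\|^2+\|w(t_2)\|^2+\int_I\bigl(\|w\|^2+\|G\|^2\bigr)\dd t .
\]
Then, for $0<\sigma\le1$,
\begin{multline}\label{eq:core}
 \Bigl|\,\|w(t_2)\|^2-\|w(t_1)\|^2-2\Im\int_I\bigl[(G,w)+(\tilde b_\sigma\co{w_\sigma},w_\sigma)\bigr]\dd t\Bigr|\\
 \le C\sigma^{1/4}Q+C\int_I\|P^\sigma w\|^2\dd t ,
\end{multline}
where $C$ depends only on $\Omega$, $V_0$, $N$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $F=aw+b\co w+G$ and $F_s=e^{-sH}F$. H\"older's inequality gives $\int_I\|F\|_{3/2}^2\dd t\le CQ$. The map $s\mapsto w_s$ is smooth from $(0,\infty)$ to $H^1(I;\V)$, and $i\pa_tw_s=Hw_s+F_s$. Consequently
\begin{equation}\label{eq:CR}
 \pa_sw_s=-i\pa_tw_s+F_s .
\end{equation}

\emph{Step 1: a bound in $L^2(I;L^4)$.} Put $c_M=\|P_Mw\|_{L^2(I;L^2)}$ and $\phi(s)=\sum_Me^{-sM^2}M^{1/2}c_M$. We apply Lemma~\ref{lem:L4} to $P_Mw_s$ and use the last estimate in \eqref{eq:heat}. This gives
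\[
 \|P_Mw_s\|_{L^2(I;L^4)}\le Ce^{-sM^2}\bigl(M^{1/2}c_M+Q^{1/2}\bigr).
\]
Since $\sum_Me^{-sM^2}\le Cs^{-1/8}$, summation over $M$ yields
\begin{equation}\label{eq:wsL4}
 \|w_s\|_{L^2(I;L^4)}\le C\bigl(\phi(s)+s^{-1/8}Q^{1/2}\bigr).
\end{equation}
The right-hand side is nonincreasing in $s$.

We split $\phi=\phi_1+\phi_2$, where $\phi_1$ contains the terms with $M\le\sigma^{-1/4}$. The Cauchy-Schwarz inequality gives $\phi_1^2\le2\sigma^{-1/4}Q$. For the other part,
\[
 \int_0^\infty s^{-1/2}\phi_2(s)^2\dd s=\sqrt\pi\sum_{M,M'>\sigma^{-1/4}}\Bigl(\frac{MM'}{M^2+M'^2}\Bigr)^{1/2}c_Mc_{M'}\le C\sum_{M>\sigma^{-1/4}}c_M^2 ,
\]
because the kernel is at most $2^{-|j-j'|/2}$ for $M=2^j$ and $M'=2^{j'}$. Therefore
\begin{equation}\label{eq:Theta}
 \Theta(\sigma):=\int_0^\sigma\bigl(s^{-1/2}\phi(s)^2+s^{-3/4}Q\bigr)\dd s\le C\sigma^{1/4}Q+C\int_I\|P^\sigma w\|^2\dd t .
\end{equation}
In particular, the integral is finite, and $\Theta(\sigma)\to0$ as $\sigma\to0$.

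\emph{Step 2: integration by parts in time.} For $0<\epsilon\le1$, the equation for $w_\epsilon$ gives
\begin{equation}\label{eq:mass}
 \|w_\epsilon(t_2)\|^2-\|w_\epsilon(t_1)\|^2=2\Im\int_I(aw+b\co w+G,\,w_{2\epsilon})\dd t .
\end{equation}
To treat the first two terms, we define $K^-_sz=\tilde a_sz$ and $K^+_sz=\tilde b_s\co z$, and
\[
 p_\pm(s)=\int_I(K^\pm_sw_s,w_{s'})\dd t,\qquad s'=2\epsilon\pm s .
\]
We consider $p_-$ on $(0,\epsilon]$ and $p_+$ on $(0,\sigma]$, so that $s'\ge s$ in both cases.

As $s\to0$, we have $w_s\to w$ in $L^2(I;L^2)$ and $w_{s'}\to w_{2\epsilon}$ in $L^\infty(I;L^6)$. By \eqref{eq:moll} and interpolation, $\tilde c_s\to c$ in $L^\infty(I;L^3)$. Thus
\[
 p_-(0+)=\int_I(aw,w_{2\epsilon})\dd t,\qquad p_+(0+)=\int_I(b\co w,w_{2\epsilon})\dd t .
\]
Now we differentiate $p_\pm$ and insert \eqref{eq:CR}. Since $K^-_s$ is linear and $K_s^+$ is antilinear, the terms containing time derivatives are
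\[
 \pm i\bigl[(K^\pm_s\pa_tw_s,w_{s'})+(K^\pm_sw_s,\pa_tw_{s'})\bigr].
\]
An integration by parts in $t$ then gives
\begin{align*}
 p_\pm'(s)={}&\pm i\Bigl[(K^\pm_sw_s,w_{s'})\Bigr]_{t_1}^{t_2}
 +\int_I\bigl((\pa_sK^\pm_s\mp i\pa_tK^\pm_s)w_s,w_{s'}\bigr)\dd t\\
 &+\int_I\bigl[(K^\pm_sF_s,w_{s'})\pm(K^\pm_sw_s,F_{s'})\bigr]\dd t .
\end{align*}
For the boundary term and the last integral, we use H\"older's inequality with exponents $6,3,2$, together with \eqref{eq:heat} and \eqref{eq:moll}. They are bounded by $Cs^{-1/4}Q$ and $Cs^{-1/2}Q$, respectively. For the middle term we use the exponents $2,4,4$, and obtain the bound $Cs^{-1/2}\|w_s\|_{L^2(I;L^4)}\|w_{s'}\|_{L^2(I;L^4)}$. By \eqref{eq:wsL4},
\[
 |p_\pm'(s)|\le C\bigl(s^{-1/2}\phi(s)^2+s^{-3/4}Q\bigr),
\]
with $C$ independent of $\epsilon$.

\emph{Step 3: the limit $\epsilon\to0$.} The number $p_-(\epsilon)$ is real, because $\tilde a_\epsilon$ is Hermitian. Hence
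\[
 |\Im p_-(0+)|\le C\Theta(\epsilon),\qquad |p_+(0+)-p_+(\sigma)|\le C\Theta(\sigma).
\]
We insert these bounds in \eqref{eq:mass} and let $\epsilon\to0$. Then $\Theta(\epsilon)\to0$ and $p_+(\sigma)\to\int_I(\tilde b_\sigma\co{w_\sigma},w_\sigma)\dd t$. The claim follows from \eqref{eq:Theta}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lin}]
\emph{Estimate, uniqueness and continuity.} Let $w$ be an $L^2$-solution. It is bounded in $L^2$, so Lemma~\ref{lem:core} applies with $G=\RR w+g$. By \eqref{eq:heat}, we have $|(\tilde b_\sigma\co{w_\sigma},w_\sigma)|\le C\sigma^{-1/4}\|w\|^2$. We take $I=[0,t]$ and fix $\sigma$ so small that the factor of $Q$ in \eqref{eq:core} is at most $1/2$. This yields
\[
 \|w(t)\|^2\le C\Bigl(\|w(0)\|^2+\|g\|_Y^2+\int_0^t(1+r^2)\|w\|^2\dd t'\Bigr).
\]
Gronwall's lemma gives \eqref{eq:linest}, and uniqueness follows by linearity over $\R$. For any $\sigma$, \eqref{eq:core} also shows that
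\[
 \limsup_{|t_2-t_1|\to0}\,\bigl|\|w(t_2)\|^2-\|w(t_1)\|^2\bigr|\le C\sigma^{1/4}\sup_t\|w(t)\|^2 .
\]
Hence $\|w(\cdot)\|$ is continuous. Together with weak continuity, this gives $w\in\Cs$.

\emph{Passage to the limit.} Let $w^k$ be solutions for converging data as in the theorem. They are bounded in $\Cs$, and each sequence $(w^k,e_j)$ is bounded in $H^1(0,T)$. Along a subsequence, therefore, $(w^k,e_j)\to(w,e_j)$ uniformly for every $j$, where $w$ is weakly continuous with values in $L^2$. Since $\Pi_m\Phi\to\Phi$ in $\Cs$ for each $\Phi\in\Cs$, the convergence in (a) holds along this subsequence.

By interpolation, $a^k\to a$ and $b^k\to b$ in $L^\infty(0,T;L^3)$. As $e_j\in L^6$, it follows that $(a^kw^k+b^k\co{w^k},e_j)\to(aw+b\co w,e_j)$ pointwise and boundedly. Symmetry and strong convergence give
\begin{equation}\label{eq:Rweak}
 \RR^k(t)w^k(t)\rightharpoonup\RR(t)w(t)\quad\text{in }L^2\text{ for a.e.\ }t,
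\end{equation}
with norms bounded by $Cr(t)$. Thus $w$ is an $L^2$-solution of the limit problem. By uniqueness, the whole sequence converges, which proves (a).

\emph{Existence.} Let $a^k=a\min\{1,k/|a|\}$ and $b^k=b\min\{1,k/|b|\}$, where $|\cdot|$ is the Frobenius norm, which we also use in \eqref{eq:coef}. This truncation is the projection onto a ball. It preserves \eqref{eq:coef} and the Hermitian property, and $\|a^k-a\|+\|b^k-b\|\le2\kappa^3k^{-2}$. The truncated operators $\LL^k(t)$ are bounded on $L^2$, with norm integrable in time. Picard iteration in Duhamel's formula therefore gives a solution $w^k\in\Cs$. The previous step produces a solution of \eqref{eq:lin}.

\emph{Proof of (b).} Put $y^k=w^k-w$ and $D(\tau)=\limsup_k\sup_{t\le\tau}\|y^k(t)\|^2$. The function $D$ is bounded and nondecreasing. By (a),
\[
 \|y^k(t)\|^2=\|w^k(t)\|^2-\|w(t)\|^2+o(1)\qquad\text{uniformly in }t .
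\]
We apply \eqref{eq:core} on $[0,t]$ to $w^k$ and to $w$, with $\sigma$ fixed, and subtract. The numbers $Q$ are bounded uniformly in $k$ and $t$. Since $w^k_\sigma\to w_\sigma$ in $C([0,T];\V)$, the terms with $\tilde b^k_\sigma$ converge uniformly in $t$. By (a) and the weak convergence of $h^k$, so do the integrals $\int_0^th^k(\Phi^k,w^k)\dd t'$. Moreover,
\[
 (\RR^kw^k,w^k)-(\RR w,w)=(\RR^ky^k,y^k)+(\RR^kw,y^k)+(\RR^kw^k-\RR w,w).
\]
The first term on the right has modulus at most $r\|y^k\|^2$. The other two tend to zero in $L^1(0,T)$, by the strong convergence of $\RR^k$, \eqref{eq:Rweak} and dominated convergence. Finally, $\|P^\sigma w^k\|\le\|P^\sigma w\|+\|y^k\|$. With Fatou's lemma we arrive at
\[
 D(\tau)\le C\sigma^{1/4}+C\|P^\sigma w\|_Y^2+C\int_0^\tau(1+r)D\dd t .
\]
We let $\sigma\to0$, and Gronwall's lemma gives $D=0$.

The substitution $w(t)\mapsto\co{w(T-t)}$ preserves the class of admissible equations. This proves the statements for terminal values.
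\end{proof}

\subsection{The control-to-state map}

For $\Psi,\tilde\Psi\in Z$ and $\tilde u\in U$, we define
\[
 \LL[\tilde u,\Psi,\tilde\Psi]=\tilde uV_u+\int_0^1\NN'\bigl(\Psi+\theta(\tilde\Psi-\Psi)\bigr)\dd\theta .
\]
By Lemma~\ref{lem:N}(b), this family is $(\kappa,r)$-admissible with $r=C(1+|\tilde u|)$, where $\kappa$ and $C$ depend only on bounds for $\Psi$ and $\tilde\Psi$ in $Z$. Indeed, \eqref{eq:coef} follows from the Lipschitz continuity of $\mathsf a$ and $\mathsf b$.

Suppose that $\Psi\in Z$ solves the differential equation in \eqref{eq:KS} with control $u$, and that $\tilde\Psi\in Z$ solves it with control $\tilde u$ and an additional source $g\in Y$. By Lemma~\ref{lem:N}(a), the difference $w=\tilde\Psi-\Psi$ satisfies
\begin{equation}\label{eq:diff}
 i\pa_tw=Hw+\LL[\tilde u,\Psi,\tilde\Psi]w+(\tilde u-u)V_u\Psi+g .
\end{equation}
Theorem~\ref{thm:lin} then gives
\begin{equation}\label{eq:Lip}
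 \|\tilde\Psi-\Psi\|_\Cs\le C\bigl(\|\tilde\Psi(0)-\Psi(0)\|+\|\tilde u-u\|_{L^2(0,T)}+\|g\|_Y\bigr),
\end{equation}
where $C$ is uniform for $\Psi,\tilde\Psi$ in bounded subsets of $Z$ and $\tilde u$ in bounded subsets of $U$.

\begin{lemma}\label{lem:state}
Each $u\in U$ has exactly one state $\Psi(u)$. The states of a bounded set of controls form a bounded subset of $Z$, and the bound depends on $V_{xc}$ only through the second inequality in \eqref{eq:growth}. If $u^k\rightharpoonup u$ in $U$, then $\Psi(u^k)\to\Psi(u)$ in $C([0,T];L^4)$.
\end{lemma}

\begin{proof}
Let $\Psi$ be a state and $d=\Psi(t)-\Psi(t')$. Testing the equation with $d$ and integrating from $t'$ to $t$, we get
\begin{equation}\label{eq:holder}
 \|d\|^2\le C|t-t'|\,\|d\|_\V+C\|u\|_{L^2(0,T)}|t-t'|^{1/2}\|d\|,
\end{equation}
where $C$ depends on $\sup_t\|\Psi(t)\|_\V$. Hence every state lies in $Z$, and uniqueness follows from \eqref{eq:Lip}.

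For existence, consider the Galerkin system
\[
 i\pa_t\Psi_m=H\Psi_m+\Pi_m\bigl(uV_u\Psi_m+\NN(\Psi_m)\bigr),\qquad \Psi_m(0)=\Pi_m\Psi^0 .
\]
It conserves $\|\Psi_m\|$, so its solution exists on $[0,T]$. We introduce the energy
\[
 E(\Phi)=\|\Phi\|_\V^2+\frac12\int_\Omega V_H(|\Phi|^2)|\Phi|^2\dd x+\int_\Omega\int_0^{|\Phi|^2}V_{xc}(\varrho)\dd\varrho\dd x .
\]
The Hartree term is nonnegative, and $\|\Phi\|_3^3\le C\|\Phi\|^{3/2}\|\Phi\|_\V^{3/2}$. By \eqref{eq:growth}, it follows that $E(\Phi)\ge\frac12\|\Phi\|_\V^2-C$ whenever $\|\Phi\|\le\|\Psi^0\|$. The initial energies $E(\Pi_m\Psi^0)$ are bounded.

With $\Xi_m=H\Psi_m+\Pi_m\NN(\Psi_m)$, we have $\ddt E(\Psi_m)=2\Re(\Xi_m,\pa_t\Psi_m)$. Eliminating either $\Xi_m$ or $\pa_t\Psi_m$ by means of the equation, we find
\[
 \ddt E(\Psi_m)=-u\,\ddt(V_u\Psi_m,\Psi_m)=-2u\Im(\Xi_m,V_u\Psi_m).
\]
If $U=H^1(0,T)$, we integrate the first expression by parts and obtain $E(\Psi_m(t))\le E(\Pi_m\Psi^0)+C\|u\|_U$. If $U=L^2(0,T)$, multiplication by $V_u$ is bounded on $\V$. By Lemma~\ref{lem:N}(a), the second expression is then at most $C|u|(1+\|\Psi_m\|_\V^2)$, and Gronwall's lemma applies.

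In both cases $(\Psi_m)$ is bounded in $L^\infty(0,T;\V)$. It is bounded in $Z$, because \eqref{eq:holder} also holds for $\Psi_m$. A subsequence converges in $C([0,T];L^4)$. By Lemma~\ref{lem:N}(a), its limit is a state, and this state obeys the same bounds. Of $V_{xc}$, these bounds use only the growth estimate.

If $u^k\rightharpoonup u$, then every subsequence of $(\Psi(u^k))$ has a further subsequence converging in $C([0,T];L^4)$. Its limit is a state with control $u$, and thus equals $\Psi(u)$.
\end{proof}

To prove continuous differentiability, we use an elementary criterion. Let $S$ map $U$ into a Banach space. Suppose that for each $u$ there is a bounded linear operator $L(u)$ with
\begin{equation}\label{eq:strict}
 \frac{S(\tilde u^k)-S(u^k)-L(u)(\tilde u^k-u^k)}{\|\tilde u^k-u^k\|_U}\to0
 \qquad\text{whenever }u^k,\tilde u^k\to u\text{ and }u^k\ne\tilde u^k .
\end{equation}
Then $S$ is $C^1$ and $S'=L$. Indeed, the choice $u^k=u$ gives differentiability. Furthermore, for every $\epsilon>0$, the map $S-L(u)$ is $\epsilon$-Lipschitz near $u$, so that $\|L(v)-L(u)\|\le\epsilon$ for $v$ near $u$.

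It suffices to verify \eqref{eq:strict} along a subsequence of any given pair of sequences. We may therefore assume that $\tilde u^k\to u$ a.e., with a majorant in $L^2(0,T)$. Writing $\Psi^k$, $\tilde\Psi^k$ and $\Psi$ for the states of $u^k$, $\tilde u^k$ and $u$, we then obtain from Lemmas~\ref{lem:N}(b) and~\ref{lem:state} that
\begin{equation}\label{eq:Lconv}
 \LL^k:=\LL[\tilde u^k,\Psi^k,\tilde\Psi^k]\to\LL:=uV_u+\NN'(\Psi).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(i)]
Existence and uniqueness of the state are contained in Lemma~\ref{lem:state}. By Theorem~\ref{thm:lin}, equation \eqref{eq:linearized} defines a bounded linear operator $L(u):U\to\Cs$, $h\mapsto z$. We verify \eqref{eq:strict} for $S(u)=\Psi(u)$.

Put $\delta_k=\|\tilde u^k-u^k\|_U$ and $h^k=(\tilde u^k-u^k)/\delta_k$. Passing to a subsequence, we assume \eqref{eq:Lconv} and $h^k\rightharpoonup h$ in $U$. By \eqref{eq:diff}, the quotient $(\tilde\Psi^k-\Psi^k)/\delta_k$ solves \eqref{eq:lin} with coefficients $\LL^k$, source $h^kV_u\Psi^k$ and initial value zero. The function $L(u)h^k$ solves it with coefficients $\LL$, source $h^kV_u\Psi$ and initial value zero. By Theorem~\ref{thm:lin}(b), both converge in $\Cs$ to $L(u)h$. Their difference therefore tends to zero.
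\end{proof}

\subsection{Existence of a minimizer}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(ii)]
Let $(u^k)\subset U_{ad}$ be a minimizing sequence. It is bounded, because $J_0\ge0$ and $\nu>0$. A subsequence thus converges weakly to some $u$, which lies in the closed convex set $U_{ad}$. The functional $J_0$ is continuous on $C([0,T];L^4)$, so Lemma~\ref{lem:state} gives $J_0(\Psi(u^k))\to J_0(\Psi(u))$. By weak lower semicontinuity of the norm, $u$ is optimal. It follows that $\hat J(u^k)\to\hat J(u)$, and hence $\|u^k\|_U\to\|u\|_U$. The convergence is therefore strong.
\end{proof}

\subsection{Necessary optimality conditions}\label{sec:necessary}

Let $\Psi,\tilde\Psi\in Z$ have the densities $\rho,\tilde\rho$, and let $w=\tilde\Psi-\Psi$. Since $\tilde\rho-\rho=\Re(\tilde\Psi+\Psi,w)_\CC$, we have the exact formula
\begin{equation}\label{eq:Jdiff}
 J_0(\tilde\Psi)-J_0(\Psi)=\int_0^T\Re(q,w)\dd t+\Re\bigl(q_T,w(T)\bigr),
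\end{equation}
where
\[
 q=\frac\beta2(\tilde\rho+\rho-2\rho_d)(\tilde\Psi+\Psi),\qquad q_T=\frac\eta2\chi_A\bigl(\tilde\Psi(T)+\Psi(T)\bigr).
\]
Because $\V\hookrightarrow L^6$ and $\rho_d\in L^2(0,T;L^3)$, the function $q$ stays bounded in $Y$ when $\Psi$ and $\tilde\Psi$ stay bounded in $Z$. We evaluate \eqref{eq:Jdiff} with an averaged adjoint state, a device used by Sturm \cite{Sturm} in shape optimization.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(iii) and (iv)]
The source term in \eqref{eq:adjoint} is in $Y$ and the terminal value is in $L^2$. Theorem~\ref{thm:lin} gives a unique $L^2$-solution $\Lambda$, and $\Lambda\in\Cs$.

Let $u^k,\tilde u^k\to u$ in $U$, and assume \eqref{eq:Lconv}. Define $w^k$, $q^k$ and $q_T^k$ as above from $\Psi^k$ and $\tilde\Psi^k$. Let $\Lambda^k\in\Cs$ be the solution of
\[
 i\pa_t\Lambda^k=H\Lambda^k+\LL^k\Lambda^k-q^k,\qquad i\Lambda^k(T)=q^k_T .
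\]
This equation and \eqref{eq:diff} imply
\[
 \ddt\Re(i\Pi_m\Lambda^k,\Pi_mw^k)=\Re\bigl(\LL^k\Lambda^k-q^k,\Pi_mw^k\bigr)-\Re\bigl(\Pi_m\Lambda^k,\LL^kw^k+(\tilde u^k-u^k)V_u\Psi^k\bigr).
\]
We integrate over $(0,T)$ and let $m\to\infty$. In the first term on the right, $\LL^k\Lambda^k\in L^2(0,T;L^{3/2})$ and $\Pi_mw^k\to w^k$ in $L^2(0,T;\V)$. In the second, $\LL^kw^k\in Y$ by Lemma~\ref{lem:N}(a). In the limit, the two terms with $\LL^k$ cancel by the symmetry properties in Lemma~\ref{lem:N}(b). Using $w^k(0)=0$ and \eqref{eq:Jdiff}, we obtain
\begin{equation}\label{eq:exact}
 J_0(\tilde\Psi^k)-J_0(\Psi^k)=-\int_0^T(\tilde u^k-u^k)\Re(\Lambda^k,V_u\Psi^k)\dd t .
\end{equation}

The sequence $(q^k)$ is bounded in $Y$ and tends to $2\beta(\rho-\rho_d)\Psi$ in $L^1(\Omega\times(0,T))$. It thus converges weakly in $Y$. Also $q_T^k\to\eta\chi_A\Psi(T)$ in $L^2$. By Theorem~\ref{thm:lin}(a), $(\Lambda^k,V_u\Psi^k)\to(\Lambda,V_u\Psi)$ uniformly on $[0,T]$. Hence \eqref{eq:exact} proves \eqref{eq:strict} for $S(u)=J_0(\Psi(u))$ and $L(u)h=(\mu,h)_U$. Adding the derivative of $\frac\nu2\|u\|_U^2$ completes the proof of (iii).

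If $u$ is a local minimizer and $v\in U_{ad}$, then $\theta\mapsto\hat J(u+\theta(v-u))$ has a nonnegative right derivative at $\theta=0$. This is (iv).
\end{proof}

\begin{remark}
For $\eta>0$, the conclusion $\Lambda\in\Cs$ in (iii) cannot be replaced by $\Lambda\in W$, even if $V_{xc}$ is cut off. Suppose that $\Lambda\in L^2(0,T;\V)$. Then $F=\LL\Lambda-2\beta(\rho-\rho_d)\Psi$ belongs to $Y$, and
\[
 \ddt\|H^{1/4}\Pi_m\Lambda\|^2=2\Im(F,H^{1/2}\Pi_m\Lambda)\le2\|F\|\,\|\Lambda\|_\V .
\]
We integrate from a time at which $\Lambda(t)\in\V$ and find $\Lambda(T)\in D(H^{1/4})$. By interpolation, the extension of $\chi_A\Psi(T)$ by zero then lies in $H^{1/2}(\R^n)$. Now let $\Psi(T)$ be continuous and nonzero at some $x_0\in\Omega$. Such a point exists under the hypotheses of Theorem~\ref{thm:cutoff}(b) below if $\Psi^0\ne0$. If $A$ is the part of $\Omega$ on one side of a hyperplane through $x_0$, then the $H^{1/2}$ seminorm of $\chi_A\Psi(T)$ is infinite, because $\int_{B\cap A}\int_{B\setminus A}|x-y|^{-n-1}\dd y\dd x=\infty$ for every small ball $B$ centred at $x_0$. For this $A$, therefore, $\Lambda\notin L^2(0,T;\V)$.
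\end{remark}

\section{Approximation by cut-off models}\label{sec:cutoff}

We now estimate the error caused by a cut-off. For $R\ge1$, let $V_{xc}^R$ satisfy (A2), with a constant that may depend on $R$, and let
\begin{equation}\label{eq:cut}
 V^R_{xc}(\rho)=V_{xc}(\rho)\quad\text{for }\rho\le R,\qquad |V_{xc}^R(\rho)-V_{xc}(\rho)|\le K\rho^{1/n}\quad\text{for }\rho>R,
\end{equation}
with $K$ independent of $R$. The cut-off of the exchange potential in \cite{SCB} has these properties. We denote the corresponding states and reduced cost by $\Psi_R(u)$ and $\hat J_R$.

\begin{theorem}\label{thm:cutoff}
Assume the hypotheses of Theorem~\ref{thm:main} and \eqref{eq:cut}.
\begin{itemize}\itemsep0pt
\item[(a)] If $u_R$ minimizes $\hat J_R$ on $U_{ad}$, then
\[
 0\le\hat J(u_R)-\min_{U_{ad}}\hat J\le CR^{-(1-1/n)} .
\]
Every sequence of such minimizers with $R\to\infty$ has a subsequence that converges in $U$ to an optimal control for \eqref{eq:P}.
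\item[(b)] Assume in addition that $\pa\Omega\in C^2$, $V_0\in L^\infty$, $U=H^1(0,T)$ and $\Psi^0\in H^2\cap\V$. Then $\sup_t\|\Psi(u)(t)\|_{H^2}$ is bounded on bounded sets of controls. For all sufficiently large $R$, the functionals $\hat J_R$ and $\hat J$ have the same global minimizers on $U_{ad}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The potentials $V^R_{xc}$ satisfy the second inequality in \eqref{eq:growth} uniformly in $R$. By Lemma~\ref{lem:state}, the states $\Psi_R(u)$ are bounded in $Z$, uniformly for $R\ge1$ and $u$ in a bounded set. They solve \eqref{eq:KS} with the additional source $g=(V_{xc}^R-V_{xc})(|\Psi_R|^2)\Psi_R$, and \eqref{eq:cut} gives $\|g\|\le KR^{1/n-1}\|\Psi_R\|_6^3$. From \eqref{eq:Lip} and \eqref{eq:Jdiff}, we conclude that
\[
 \|\Psi_R(u)-\Psi(u)\|_\Cs+|\hat J_R(u)-\hat J(u)|\le CR^{1/n-1}
\]
on bounded subsets of $U$. Comparison with one fixed element of $U_{ad}$ shows that the minimizers of $\hat J$ and of all $\hat J_R$ lie in a common ball $B\subset U$. The estimate on $B$ gives the asserted bound. The convergence follows from Theorem~\ref{thm:main}(ii).

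(b) Elliptic regularity gives $D(H)=H^2\cap\V$. Let $u$ range over a bounded set, and let $\Psi=\Psi(u)$. The function $F=uV_u\Psi+\NN(\Psi)$ is bounded in $L^\infty(0,T;L^2)$. Duhamel's formula therefore yields $\|\Psi(\tau)-\Psi^0\|\le\tau\|H\Psi^0\|+C\tau$. We apply \eqref{eq:Lip} to $\Psi$ and $\Psi(\cdot+\tau)$ on $[0,T-\tau]$ and get
\[
 \|\Psi(t+\tau)-\Psi(t)\|\le C\bigl(\|\Psi(\tau)-\Psi^0\|+\tau\|u'\|_{L^2(0,T)}\bigr)\le C\tau .
\]
Thus $H\Psi=i\pa_t\Psi-F$ is bounded in $L^2$ for a.e.\ $t$, and for every $t$ by lower semicontinuity. As $H^2\hookrightarrow C(\co\Omega)$, there is $R_0$ such that $|\Psi(u)|^2\le R_0$ for all $u\in B$. For $R\ge R_0$ and $u\in B$, the state $\Psi(u)$ solves the cut-off equation, so it equals $\Psi_R(u)$. Hence $\hat J_R=\hat J$ on the ball $B$, which contains the minimizers of both.
\end{proof}

\begin{remark}
The hypotheses in (b) are those under which \cite{SCB} treats the tracking problem. The states are then bounded functions. The condition $\rho_d\in L^2(0,T;L^3)$ was needed only to bound $q$ and the source in \eqref{eq:adjoint} in $Y$. In this setting, Theorem~\ref{thm:main} therefore holds for every $\rho_d\in L^2(\Omega\times(0,T))$.
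\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A5), optimal controls for the TDKS equations exist and satisfy a first-order optimality system. These assumptions admit the LDA exchange potential without cut-off, Coulomb nuclei, and every initial state of finite energy. The proof is based on the unique solvability and the stability in $L^2$ of linearized equations with unbounded coefficients. The same theory shows that optimal controls of the model cut off at density $R$ are optimal for the full model up to an error $O(R^{-(1-1/n)})$. For regular data and large $R$, they are exactly optimal.

\appendix
\section{Derivation of the \texorpdfstring{$L^4$}{L4} estimate}\label{sec:L4}

We prove Lemma~\ref{lem:L4}. Since $H$ acts componentwise, we may assume that $v$ is scalar. Functions in $H_0^1(\Omega)$ are extended by zero. For $n=2$, the lemma follows from Ladyzhenskaya's inequality, which gives $\|v\|_4^2\le C\|v\|\|\nabla v\|\le CM\|v\|^2$. From now on, $n=3$.

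\subsection{A Rellich inequality on Lipschitz domains}

There are $X\in C_c^\infty(\R^3;\R^3)$ and $s_0>0$ such that
\begin{equation}\label{eq:cone}
 x\notin\Omega,\quad |e|\le1,\quad 0<s\le s_0\qquad\Longrightarrow\qquad x+s\bigl(X(x)+e\bigr)\notin\Omega .
\end{equation}
To see this, cover $\pa\Omega$ by finitely many balls $B_k$ such that, in the doubled ball $2B_k$, the set $\Omega$ is the region below an $L_0$-Lipschitz graph with vertical unit vector $n_k$. Let $L=L_0+1$. Within $2B_k$, a step in the direction $Ln_k+e$ cannot lead from the complement of $\Omega$ into $\Omega$. Choose $\theta_k\in C_c^\infty(B_k)$ with $\theta_k\ge0$ and $\sum_k\theta_k=1$ on an open neighbourhood $O$ of $\pa\Omega$, and put $X=L\sum_k\theta_kn_k$. For $x\in O\setminus\Omega$, the displacement in \eqref{eq:cone} is the sum of the steps $s\theta_k(x)(Ln_k+e)$. If $s$ is small, all intermediate points lie in $2B_k$ for every $k$ with $\theta_k(x)\ne0$, so none of them is in $\Omega$. The points outside $O\cup\Omega$ have a uniformly positive distance from $\Omega$. This proves \eqref{eq:cone}.

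\begin{lemma}\label{lem:Rellich}
Let $\xi=\xi_0-X$, where $\xi_0$ is a smooth vector field on $\R^3$ with bounded derivatives and $|\xi_0|\le1$. Put $D_\xi v=\xi\cdot\nabla v+\frac12(\dv\xi)v$. If $v\in H_0^1(\Omega)$ and $\Delta v\in L^2(\Omega)$, then
\[
 2\Re(-\Delta v,D_\xi v)\ge2\Re\sum_{k,l}\int\pa_k\xi_l\,\pa_kv\,\pa_l\co v\dd x-\frac12\int|v|^2\Delta\dv\xi\dd x .
\]
\end{lemma}

\begin{proof}
For small $s>0$, the map $T_s(x)=x-s\xi(x)$ is a diffeomorphism of $\R^3$, and $T_s^{-1}(\Omega)\subset\Omega$ by \eqref{eq:cone}. Composition with $T_s$ thus maps $C_c^\infty(\Omega)$ into itself, and $v^s=v\circ T_s$ belongs to $H_0^1(\Omega)$. Hence
\[
 \|\nabla v^s\|^2-\|\nabla v\|^2\ge2\Re\bigl(\nabla v,\nabla(v^s-v)\bigr)=2\Re(-\Delta v,v^s-v).
\]
We divide by $s$ and let $s\to0$. On the right, $(v^s-v)/s\to-\xi\cdot\nabla v$ in $L^2$. On the left, we change variables. The result is
\[
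 \int(\dv\xi)|\nabla v|^2\dd x-2\Re\sum_{k,l}\int\pa_k\xi_l\,\pa_kv\,\pa_l\co v\dd x\ge-2\Re(-\Delta v,\xi\cdot\nabla v).
\]
It remains to use the identity $\Re(-\Delta v,(\dv\xi)v)=\int(\dv\xi)|\nabla v|^2\dd x-\frac12\int|v|^2\Delta\dv\xi\dd x$.
\end{proof}

\subsection{The interaction Morawetz functional}

The function $v$ of Lemma~\ref{lem:L4} takes values in a finite-dimensional space spanned by eigenfunctions of $H$. By (A3), these have their Laplacian in $L^2(\Omega)$. We write $i\pa_tv=-\Delta v+\Gamma$ with $\Gamma=V_0v+g$, and we put $\varrho=|v|^2$ and $j=\Im(\co v\nabla v)$. For a smooth real function $\theta$ and a smooth real vector field $\xi$, both independent of time, the equation gives
\begin{align}
 \ddt\int\theta\varrho\dd x&=2\int\nabla\theta\cdot j\dd x+2\int\theta\Im(\co v\,\Gamma)\dd x,\label{eq:cont}\\
 \ddt\int\xi\cdot j\dd x&=2\Re(-\Delta v+\Gamma,D_\xi v).\label{eq:mom}
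\end{align}
For \eqref{eq:mom}, note that $\int\xi\cdot j\dd x=\Im(D_\xi v,v)$ and that $D_\xi$ is skew-symmetric on $H_0^1(\Omega)$.

For $\delta>0$, let $\omega(x)=(|x|^2+\delta^2)^{1/2}$. This function is even and convex, and
\[
 |\nabla\omega|\le1,\qquad 0\le\Delta\omega\le\frac3{|x|},\qquad -\Delta^2\omega=15\,\delta^4\omega^{-7}.
\]
The last expression is $8\pi$ times an approximate identity. We set
\[
 \xi_y(x)=\nabla\omega(x-y)-X(x),\qquad \mathcal M(t)=\iint\xi_y(x)\cdot j(x)\,\varrho(y)\dd x\dd y .
\]
Uniformly in $y$ and $\delta$, we have $|\int\xi_y\cdot j\dd x|\le C\|v\|\|v\|_\V$ and, by Hardy's inequality, $\|D_{\xi_y}v\|\le C\|v\|_\V$. In particular, $|\mathcal M|\le C\|v\|^3\|v\|_\V$.

We differentiate $\mathcal M$, using \eqref{eq:mom} and Lemma~\ref{lem:Rellich} in the variable $x$, and \eqref{eq:cont} in the variable $y$. With the Hessian $S=D^2\omega(x-y)$, this gives
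\begin{align*}
 \mathcal M'\ge{}&2\iint\Bigl[\varrho(y)\,S\nabla v(x)\cdot\nabla\co v(x)-Sj(x)\cdot j(y)\Bigr]\dd x\dd y\\
 &-\frac12\iint\Delta^2\omega(x-y)\varrho(x)\varrho(y)\dd x\dd y-C\|v\|^2\|v\|_\V\bigl(\|v\|_\V+\|\Gamma\|\bigr).
\end{align*}
The last term contains the contributions of $\Gamma$ and of the derivatives of $X$.

The first integral is nonnegative. Indeed, let $|\zeta|_S^2=S\zeta\cdot\co\zeta$. Then $|j|_S\le|v|\,|\nabla v|_S$, so that
\[
 |Sj(x)\cdot j(y)|\le\tfrac12\varrho(y)|\nabla v(x)|_S^2+\tfrac12\varrho(x)|\nabla v(y)|_S^2 ,
\]
and $S$ does not change when $x$ and $y$ are exchanged. We integrate over an interval $I'\subset I$ and let $\delta\to0$. This yields
\begin{equation}\label{eq:Morawetz}
 \int_{I'}\|v\|_4^4\dd t\le C\sup_{I'}\|v\|^3\|v\|_\V+C\int_{I'}\|v\|^2\|v\|_\V\bigl(\|v\|_\V+\|\Gamma\|\bigr)\dd t .
\end{equation}

\subsection{Summation over short time intervals}

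We have $\|v\|_\V\le2M\|v\|$ and, by (A3), $\|\Gamma\|\le CM\|v\|+\|g\|$. Let $I'\subset I$ be a closed interval with $|I'|\le1/M$, and put
\[
 m=\min_{I'}\|v\|+\int_{I'}\|g\|\dd t .
\]
Duhamel's formula gives $\sup_{I'}\|v\|\le m$, so the right-hand side of \eqref{eq:Morawetz} is at most $CMm^4$. By the Cauchy-Schwarz inequality in time,
\begin{equation}\label{eq:short}
 \int_{I'}\|v\|_4^2\dd t\le Cm^2\le C\min_{I'}\|v\|^2+\frac CM\int_{I'}\|g\|^2\dd t .
\end{equation}
If $|I|\le1/M$, we take $I'=I$ and bound the minimum by $\|v(t_1)\|^2$. Otherwise, we divide $I$ into intervals $I'$ of length between $1/(2M)$ and $1/M$. On each of them, $\min_{I'}\|v\|^2\le2M\int_{I'}\|v\|^2\dd t$. Summing \eqref{eq:short} over these intervals proves Lemma~\ref{lem:L4}. \qed

\end{document}
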